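\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{\bf Sharp asymptotics for the smallest eigenvalues of a class of distributed order FDE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

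\begin{abstract}
\noindent We study the Toeplitz matrices $A_n=T_n(f_n)$ with $f_n(\theta)=\sum_{j=0}^{n-1}h^{jh}|\theta|^{2-jh}$ and $h=1/n$, which model the discretization of distributed order fractional differential equations (FDEs). It was known that, for large $n$, the normalized smallest eigenvalue $n\lambda_1(A_n)$ lies between two constants, approximately $2.29$ and $12.93$. For each fixed $k$ we determine $n\lambda_k(A_n)$ up to an error $O(n^{-2})$. The limit is the $k$th Dirichlet eigenvalue $\mu_k$ of a nonlocal operator on $(0,1)$, and $5<\mu_1<5.105$. The coefficient of $1/n$ has a complete expansion in powers of $1/\log n$, and the term $1/(n\log n)$ is always present. The expansion is derived from a comparison between $T_n(f)$ and the continuous operator on an interval of explicitly corrected length. For large $n$, this comparison is uniform over all indices $k$ and all positive mixtures $f$ of the powers $|\theta|^\alpha$ with $1\le\alpha\le2$.\\[2ex]
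\textbf{Subclass:} MSC 15B05, 15A18, 26A33
\end{abstract}

\section{Introduction}

A distributed order FDE is discretized in two steps: a quadrature rule replaces the integral over the orders, and each fractional derivative is then approximated on a grid. On a uniform grid the outcome is a dense positive definite Toeplitz matrix, whose smallest eigenvalue governs the conditioning and guides the choice of an iterative solver \cite{BGST,MSU}. If the two step sizes are coupled, the generating function changes with the matrix order. The model case is
\[
A_n=T_n(f_n),\qquad f_n(\theta)=\sum_{j=0}^{n-1}h^{jh}|\theta|^{2-jh},\qquad h=\frac1n,
\]
where $T_n(f)$ is the $n\times n$ matrix with entries $\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\e^{-\ii(j-l)\theta}\dif\theta$. Eigenvalues are always listed in increasing order.

Bogoya, Grudsky, Mazza and Serra-Capizzano \cite{BGMS} studied the order of $\lambda_1(A_n)$. Bogoya, Grudsky, Serra-Capizzano and Tablino-Possio \cite{BGST} then obtained
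\begin{equation}\label{eq:old}
k_2+O(1/n)\le n\lambda_1(A_n)\le k_1+O(1/n),\qquad k_2\approx2.2945,\quad k_1\approx12.9301 .
\end{equation}
We know of no sharper published result for these matrices. For a fixed symbol, the leading term of the extreme eigenvalues goes back to Parter and Widom \cite{Pa,Wi61}, and further terms are known for smooth symbols with a nondegenerate minimum \cite{BBGM,Wi58}. Combinations of simple-loop symbols with coefficients depending on $n$ are considered in \cite{BGS}. Fixed symbols with a power singularity are treated in \cite{BG,Ra,Ws}. The recent formulas of Wszo\l a \cite{Ws} for $|2\sin(\theta/2)|^\alpha$ cover all indices, but for a fixed index their error bound has the same order as the eigenvalue itself.

In this note we replace \eqref{eq:old} by an asymptotic formula. For each fixed $k$,
\begin{equation}\label{eq:new}
n\lambda_k(A_n)=\mu_k+\frac{p_k-q_k\ell_n}{n}+O\Big(\frac1{n^2}\Big),\qquad
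\ell_n=2\kappa_1-\frac{\kappa_1}{\log n}+O\Big(\frac1{\log^2n}\Big)
\end{equation}
(Theorem~\ref{th:main}). Here $\mu_k$ is the $k$th Dirichlet eigenvalue of $\int_1^2(-\Delta)^{\alpha/2}\dif\alpha$ on $(0,1)$, the numbers $p_k$ and $q_k>0$ are Fourier moments of its eigenfunction, $\ell_n$ is an explicit integral, and $\kappa_1\approx0.380$. We also prove $5<\mu_1<5.105$ (Theorem~\ref{th:bounds}).

The existence of the limit could be obtained by a compactness argument in the spirit of \cite{Pa,Wi61}. The main work concerns the correction term, and it is carried out in Theorem~\ref{th:length}. Let $f$ be any positive mixture of the powers $|\theta|^\alpha$, $1\le\alpha\le2$, and let $n$ be large. Then $\lambda_k(T_n(f))$ equals the $k$th eigenvalue of the continuous operator on an interval of length $n+\ell$, up to a relative error $O(k^{-1}(n+1-k)^{-2})$. The correction $\ell$ is a bounded explicit function of $f$ and of the eigenvalue. The constants are absolute, so $f$ may depend on $n$ in any way.

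The proof borrows several ideas. Dividing the symbol by $\cos s-\cos\theta$ is the first step of the simple-loop method \cite{BBGM,Wi58}. The Hankel equations for orthogonal polynomials are of the type used by Geronimo and Case \cite{GC}. The phase shift and the Laplace density in Subsection~\ref{sc:phase} are closely related to the half-line formulas of Kwa\'snicki \cite{Kw}, applied to intervals in \cite{KKM}. Integral equations such as \eqref{eq:y} appear in the work of Ukai \cite{Uk} and of Chigansky and Kleptsyna \cite{CK}.

Section~\ref{sc:main} contains the statements and proofs. Section~\ref{sc:num} compares them with published numerical data, and Section~\ref{sc:end} lists some open questions.

\section{The eigenvalue problem and its solution}\label{sc:main}

Let $\cF$ be the class of functions
\[
f(\xi)=\int_{[1,2]}|\xi|^\alpha\dif\nu(\alpha),\qquad\xi\in\bR,
\]
where $\nu\ne0$ is a finite positive measure. The class is invariant under dilations and under multiplication by positive constants. Each $f\in\cF$ is even, convex, strictly increasing on $[0,\infty)$, and satisfies
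\begin{equation}\label{eq:scal}
rf(\xi)\le f(r\xi)\le r^2f(\xi),\qquad r\ge1.
\end{equation}
On the closed first quadrant we put $f(\theta)=\int\theta^\alpha\dif\nu(\alpha)$, with principal powers. We write
\[
\lambda_k(T_n(f))=f(s_k),\qquad 0<s_1\le\dots\le s_n<\pi .
\]

With $\hat u(\xi)=\int u(x)\e^{-\ii x\xi}\dif x$, consider the form
\[
Q_f(u)=\frac1{2\pi}\int_\bR f(\xi)|\hat u(\xi)|^2\dif\xi
\]
on the functions $u\in L^2(\bR)$ that vanish outside $[0,L]$ and have $Q_f(u)<\infty$. This form is closed and its domain is compactly embedded in $L^2$. Dilation and mollification show that $C_c^\infty(0,L)$ is a core. We denote its eigenvalues by $\Lambda_k(f,L)$, $k\ge1$. Scaling and \eqref{eq:scal} give
\begin{equation}\label{eq:Lscal}
\Lambda_k(f,L)=\Lambda_k(f(\cdot/L),1),\qquad r\le\frac{\Lambda_k(f,L)}{\Lambda_k(f,rL)}\le r^2\quad(r\ge1).
\end{equation}
In particular, $L\mapsto\Lambda_k(f,L)$ is a decreasing bijection of $(0,\infty)$.

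Let $\xi^\circ\in[0,\pi]$ be the distance from $\xi$ to $2\pi\bZ$. For $0<s<\pi$ define
\begin{equation}\label{eq:ell}
E_s(\xi)=\log\Big|\frac{f(\xi)-f(s)}{f(\xi^\circ)-f(s)}\Big|,\qquad
\ell(s,\theta)=\frac2\pi\int_\pi^\infty\frac{E_s(\xi)}{\xi^2-\theta^2}\dif\xi,\qquad \ell(s)=\ell(s,s).
\end{equation}
The number $\ell(s)$ is the correction to the length announced in the introduction.

In Subsections~\ref{sc:prel}--\ref{sc:length}, the letter $C$ and the $O$-terms involve absolute constants only. Whenever it is convenient we normalize $f(\pi)=1$, which changes neither $s_k$ nor $\ell$.

\subsection{Preliminary estimates}\label{sc:prel}

The first lemma is of the classical type found in \cite{Pa,Wi61}.

\begin{lemma}\label{lm:conv}
For fixed $f\in\cF$, $L>0$ and $k\ge1$, we have $\lambda_k(T_m(f(m\,\cdot/L)))\to\Lambda_k(f,L)$ as $m\to\infty$. Moreover, $ns_1\ge2.2$ for all $f\in\cF$ once $n$ exceeds an absolute constant.
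\end{lemma}

\begin{proof}
By \eqref{eq:Lscal} we may take $L=1$. For $x\in\mathbb C^m$ let $\hat x(\xi)=m^{-1/2}\sum_{j=1}^mx_j\e^{-\ii j\xi/m}$ if $|\xi|\le m\pi$, and $\hat x(\xi)=0$ otherwise. Then
\[
\|x\|^2=\frac1{2\pi}\int|\hat x|^2,\qquad\langle T_m(f(m\,\cdot))x,x\rangle=\frac1{2\pi}\int f|\hat x|^2 .
\]
If $x_j=m^{-1/2}u(j/m)$ with $u\in C_c^\infty(0,1)$, Poisson summation shows that $\hat x-\hat u$ decays faster than any power of $m$ on $[-m\pi,m\pi]$. The min-max principle gives $\limsup\lambda_k\le\Lambda_k(f,1)$.

Conversely, take the first $k$ orthonormal eigenvectors along a subsequence that realizes $\liminf\lambda_k$. For each of them, $\hat x$ agrees on $[-m\pi,m\pi]$ with the Fourier transform of a measure on $[0,1]$ of total variation at most $1$. Along a further subsequence these measures converge weakly. Since $\int f|\hat x|^2$ is bounded and $f(\xi)\to\infty$, the functions $\hat x$ converge pointwise and in $L^2$. The limits are the transforms of $k$ orthonormal functions supported in $[0,1]$. Fatou's lemma on their span gives $\Lambda_k(f,1)\le\liminf\lambda_k$.

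Finally, Jensen's inequality gives $\lambda_1(T_n(f))\ge f(\lambda_1(T_n(|\cdot|)))$. Hence $ns_1\ge n\lambda_1(T_n(|\cdot|))$, and the right side tends to $\Lambda_1(|\cdot|,1)$. This limit exceeds $2.3$, because the first eigenvalue of $(-\Delta)^{1/2}$ on $(-1,1)$ is $1.1577\ldots$ \cite{KKMS}.
\end{proof}

\begin{lemma}\label{lm:ell}
For $f\in\cF$, $0<s<\pi$ and $t\ge0$,
\[
|\ell(s)|+|\ell(s,\ii t)|\le C,\qquad|\ell(s,\ii t)-\ell(s)|\le C(s^2+t^2).
\]
\end{lemma}

\begin{proof}
Let $f(\pi)=1$. By convexity and \eqref{eq:scal}, for $x\ge0$,
\[
\min\{1,(x-s)^2/\pi^2\}\le f(|x-s|)\le|f(x)-f(s)|\le1+x^2 .
\]
Thus $\int_{j\pi}^{(j+1)\pi}|E_s|\le C\log(j+1)$ for $j\ge1$, and $\int_\pi^\infty|E_s(\xi)|\xi^{-2}\dif\xi\le C$. This bounds $\ell(s,\ii t)$. It also proves the other claims for $s\le\pi/2$, since then $\xi^2-s^2\ge\xi^2/2$.

For $s>\pi/2$ it suffices to bound $\ell(s)$, and only the range $\xi=\pi+x$, $0<x<\pi/2$, needs attention. On $[\pi/2,3\pi/2]$ we have $1/C\le f'\le C$ and $|f''|\le C$. Therefore, with $d=\pi-s$,
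\[
E_s(\pi+x)=\log\Big|\frac{d+x}{d-x}\Big|+O(x).
\]
Now use $\xi^2-s^2\ge x$ and $\int_0^\infty\log|\frac{d+x}{d-x}|\frac{\dif x}x=\frac{\pi^2}2$.
\end{proof}

\subsection{A phase function on the line}\label{sc:phase}

For a real even function $F$ with $\int|F(\xi)|(1+\xi^2)^{-1}\dif\xi<\infty$, put
\[
\cS[F](\theta)=\frac{2\ii\theta}\pi\int_0^\infty\frac{F(\xi)}{\theta^2-\xi^2}\dif\xi,\qquad\Im\theta>0 .
\]
This is the unique analytic function that is real on the imaginary axis and whose real part is the Poisson integral of $F$.

Fix $f\in\cF$ and $s>0$, and let
\[
B(\xi)=\frac{f(\xi)-f(s)}{\xi^2-s^2}=\int\frac\alpha2\int_0^1\big(r\xi^2+(1-r)s^2\big)^{\alpha/2-1}\dif r\dif\nu(\alpha).
\]
On $(0,\infty)$ the function $B$ is smooth, positive and nonincreasing, and $\xi B(\xi)$ is nondecreasing. Hence the boundary value of $\Im\cS[\log B]$ at $s$, namely
\[
\gamma(s)=\frac{2s}\pi\int_0^\infty\frac{\log(B(\xi)/B(s))}{s^2-\xi^2}\dif\xi,
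\]
satisfies $0\le\gamma(s)\le\frac2\pi\int_0^\infty\frac{\log x}{x^2-1}\dif x=\frac\pi2$. For $t>0$ set
\[
G(t)=\exp\cS[\log B](\ii t),\qquad w(t)=\frac1\pi\,G(t)\,(t^2+s^2)\,\frac{\Im f(\ii t)}{|f(\ii t)-f(s)|^2}.
\]
We claim that
\begin{equation}\label{eq:w}
0\le w(t)\le\frac t{2s}.
\end{equation}
Indeed, let $r=t/s$ and $Z=f(\ii t)/f(s)$. Then $\Re Z\le0\le\Im Z$. Since $G(t)\le B(0)=f(s)/s^2$, we have $\pi w(t)\le(1+r^2)\Im Z/|Z-1|^2$. If $r\le1$, then $\Im Z\le r$ and $|Z-1|^2\ge1+(\Im Z)^2$, so $\pi w(t)\le r$. If $r\ge1$, then $Z-1$ is a superposition of vectors in the closed second quadrant, of total length $f(t)/f(s)+1\ge r+1$. So $|Z-1|\ge(r+1)/\sqrt2$ and $\pi w(t)\le\sqrt2\,r$. This proves \eqref{eq:w}.

Assume $Ls\ge2$. For a bounded continuous function $v$ on $(0,\infty)$ and $\Re\zeta\ge0$, let
\begin{equation}\label{eq:K}
Kv(\zeta)=\int_0^\infty\frac{w(t)\e^{-Lt}}{t+\zeta}v(t)\dif t,\qquad\text{so that}\quad|Kv(\zeta)|\le\frac1{2s}\int_0^\infty\e^{-Lt}|v(t)|\dif t .
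\end{equation}
In the supremum norm on $(0,\infty)$ we have $\|K\|\le1/4$. For $\eps=\pm1$, the equation
\begin{equation}\label{eq:y}
y=1-\eps Ky
\end{equation}
therefore has a unique bounded solution, and $\|y\|\le4/3$. The equation also defines $y(-\ii s)$. We put
\[
\Theta_\eps(s,L)=Ls+\gamma(s)+2\arg y(-\ii s),
\]
where $\arg$ always denotes the principal value.

\begin{lemma}\label{lm:Theta}
On the region $Ls\ge2$ the function $\Theta_\eps$ is continuous, and
\[
|\Theta_\eps(s,L)-Ls-\gamma(s)|\le\frac2{(Ls)^2},\qquad\partial_L\Theta_\eps(s,L)\ge\frac s2 .
\]
For $r>0$, the function associated with $f(r\,\cdot)$ is $\Theta_\eps(rs,L/r)$.
\end{lemma}

\begin{proof}
Continuity follows from \eqref{eq:w} and dominated convergence, and the last assertion from a change of variables. Let $x=Ls$. From \eqref{eq:w} and $|t-\ii s|\ge s$ we get $|y(-\ii s)-1|\le\frac2{3x^2}\le\frac16$, which gives the first inequality. Next, $\|\partial_LK\|\le\frac s{2x^2}$, so $\|\partial_Ly\|\le\frac{8s}{9x^2}$. Consequently
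\[
|\partial_Ly(-\ii s)|\le\frac1s\int_0^\infty\frac t{2s}\e^{-Lt}\Big(\frac{4t}3+\frac{8s}{9x^2}\Big)\dif t=s\Big(\frac4{3x^3}+\frac4{9x^4}\Big)\le\frac{7s}{36}.
\]
Hence $\partial_L\Theta_\eps\ge s-2\cdot\frac65\cdot\frac{7s}{36}>\frac s2$.
\end{proof}

\subsection{The phase equation for $T_n(f)$}

Fix $f\in\cF$ and $0<s<\pi$, and write $d=\pi-s$. The function
\[
b(\theta)=\frac{f(\theta^\circ)-f(s)}{2(\cos s-\cos\theta)}
\]
is even, positive, $2\pi$-periodic and Lipschitz. Thus $b(\theta)=|D(\e^{\ii\theta})|^2$, where $D$ is analytic in the unit disk and $\log D$, $D$, $1/D$ have real, absolutely summable Taylor coefficients. Put
\[
\eta(\theta)=2\Im\log D(\e^{\ii\theta}),\qquad\phi=D/\overline D=\e^{\ii\eta},\qquad a_m=-\frac1{2\pi}\int_{-\pi}^\pi\phi\,\e^{\ii m\theta}\dif\theta .
\]
The next lemma expresses these objects through their counterparts on the line.

\begin{lemma}\label{lm:fact}
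We have $s+\eta(s)=\gamma(s)+s\ell(s)$. For $m\ge2$,
\begin{equation}\label{eq:am}
a_m=\int_0^\infty\big(w_0(t)+(-1)^mw_\pi(t)\big)\e^{-mt}\dif t,
\end{equation}
where $w_0(t)=w(t)\e^{t-t\ell(s,\ii t)}$, and $w_\pi$ is independent of $m$ with $0\le w_\pi(t)\le Cd^{-1}t\e^{2t}$.
\end{lemma}

\begin{proof}
The function $E_s$ vanishes on $[-\pi,\pi]$, so $\cS[E_s](\theta)=-\ii\theta\ell(s,\theta)$. On the other hand,
\[
E_s(\xi)=\log B(\xi)+\log|\xi^2-s^2|-\log b(\xi)-\log|2\cos\xi-2\cos s| .
\]
Applying $\cS$ term by term, we obtain
\begin{multline*}
2\log D(\e^{\ii\theta})+\log(1-\e^{\ii(\theta-s)})+\log(1-\e^{\ii(\theta+s)})\\
=\cS[\log B](\theta)+\log(s^2-\theta^2)+\ii\theta\ell(s,\theta).
\end{multline*}
At a real point $\theta\in(0,s)$ the imaginary part of the left side is $\eta(\theta)+\theta$. Letting $\theta\uparrow s$ gives the first claim. Taking $\theta=\ii t$ gives
\begin{equation}\label{eq:DG}
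2D(\e^{-t})^2(\cosh t-\cos s)=G(t)(t^2+s^2)\e^{t-t\ell(s,\ii t)}.
\end{equation}

Since $\phi=D^2/b$ and $\eta$ is odd,
\[
a_m=-\frac2\pi\Re\int_0^\pi D(\e^{\ii\theta})^2\,\frac{\cos s-\cos\theta}{f(\theta)-f(s)}\,\e^{\ii m\theta}\dif\theta .
\]
We have $\Im f>0$ in the open first quadrant and $\Re f\le0$ on the imaginary axis. Hence the integrand is analytic in the half-strip $0<\Re\theta<\pi$, $\Im\theta>0$, and continuous on its closure. The powers $\theta^\alpha$ lie in a sector of opening at most $\pi/2$, so $|f(\theta)|\ge f(|\theta|)/\sqrt2$, and the integrand decays exponentially when $m\ge2$. Move the path to the two vertical sides. By \eqref{eq:DG}, this yields \eqref{eq:am} with the stated $w_0$ and with
\[
w_\pi(t)=\frac2\pi D(-\e^{-t})^2(\cosh t+\cos s)\frac{\Im f(\pi+\ii t)}{|f(\pi+\ii t)-f(s)|^2}.
\]

To estimate $w_\pi$, let $f(\pi)=1$. For $0<\theta\le\pi$ we have $b(\theta)\le C/\sin\frac{\theta+s}2\le C/(d\theta)$. The Poisson kernel of the point $-\e^{-t}$ is at most $1$ for $|\theta|\le\pi/2$, so $D(-\e^{-t})^2\le C/d$. Also
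\[
\cosh t+\cos s\le(t^2+d^2)\e^t,\qquad0\le\Im f(\pi+\ii t)\le Ct\e^t .
\]
Finally, the concavity of $\log\cos$ gives $\Re\theta^{\alpha-1}\ge(\Re\theta)^{\alpha-1}$, hence $\Re f'(\theta)\ge f'(\Re\theta)$ for $\Re\theta>0$. Averaging over the segment from $s$ to $\pi+\ii t$, we get
\[
\Re\frac{f(\pi+\ii t)-f(s)}{d+\ii t}\ge\frac{f(\pi)-f(s)}d\ge\frac1\pi .
\]
So $|f(\pi+\ii t)-f(s)|^2\ge(t^2+d^2)/\pi^2$, and the bound for $w_\pi$ follows.
\end{proof}

Let $\Phi_m$ be the monic orthogonal polynomials on the unit circle for the weight $b$. Their coefficients are real and their zeros lie in the open disk. Put $\Phi_m^*(z)=z^m\Phi_m(1/z)$ and $N=n+1$, and write
\[
\Phi_N(\e^{\ii\theta})/\Phi_N^*(\e^{\ii\theta})=\e^{\ii\beta(\theta)},
\]
where $\beta$ is continuous, odd and strictly increasing.

\begin{lemma}\label{lm:count}
The number of eigenvalues of $T_n(f)$ below $f(s)$ is $\#\{j\ge1\colon j\pi<\beta(s)\}$. If $s=s_k$, then $\beta(s)=k\pi$.
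\end{lemma}

\begin{proof}
Define $\beta_0$ in the same way from $z\Phi_n/\Phi_n^*$. We use Szeg\H o quadrature \cite{JNT}: for $|\tau|=1$, the equation $z\Phi_n=\tau\Phi_n^*$ has $n+1$ distinct roots on the circle, and they are the nodes of a quadrature rule for $b$, with positive weights, that is exact for trigonometric polynomials of degree at most $n$.

Choose $\tau$ so that $\e^{\ii s}$ is a node, and let $\e^{\ii\theta_1},\dots,\e^{\ii\theta_n}$, $\theta_j\in(-\pi,\pi]$, be the other nodes. On polynomials $p$ of degree less than $n$, the form of $T_n(f)-f(s)I$ is
\[
\frac1\pi\int_{-\pi}^\pi(\cos s-\cos\theta)|p(\e^{\ii\theta})|^2b(\theta)\dif\theta=\sum_{j=1}^n\rho_j(\cos s-\cos\theta_j)|p(\e^{\ii\theta_j})|^2,\qquad\rho_j>0 .
\]
The values $p(\e^{\ii\theta_j})$ are coordinates on this space. So the negative index is the number of $\theta_j$ in $(-s,s)$, which equals $\#\{j\ge1\colon j\pi<\beta_0(s)\}$. The nullity is $1$ if $\e^{-\ii s}$ is a node, that is, if $\beta_0(s)\in\pi\bZ$, and it is $0$ otherwise. This proves the lemma with $\beta_0$ in place of $\beta$.

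By the Szeg\H o recursion, $\e^{\ii\beta}=(\e^{\ii\beta_0}-a)/(1-a\e^{\ii\beta_0})$ for some $a\in(-1,1)$. Thus $\beta$ is the image of $\beta_0$ under an increasing homeomorphism of $\bR$ that fixes each point of $\pi\bZ$, and the lemma follows.
\end{proof}

\begin{proposition}\label{pr:phase}
There are absolute constants $M\ge1$ and $n_0$ with the following property. Let $f\in\cF$, $n\ge n_0$ and $2.2/n\le s\le\pi-M/n$. Then $T_n(f)$ has $ns/\pi+O(1)$ eigenvalues below $f(s)$. If in addition $s=s_k$, then
\[
\Theta_{(-1)^k}\big(s,n+\ell(s)\big)=k\pi+O\Big(\frac1{n^2(\pi-s)^2}\Big).
\]
\end{proposition}

\begin{proof}
Put $L=n+\ell(s)$. For $n_0$ large, Lemmas~\ref{lm:ell} and \ref{lm:fact} together with \eqref{eq:w} give $Ls\ge2$, $Ns+\eta(s)=Ls+\gamma(s)$, and
\begin{gather}
w_0(t)\e^{-Nt}\le\frac t{2s}\e^{-(n-C)t},\qquad w_\pi(t)\e^{-Nt}\le\frac{Ct}d\e^{-nt/2},\label{eq:w1}\\
|w_0(t)\e^{-Nt}-w(t)\e^{-Lt}|\le\frac{Ct^2}s(s^2+t^2)\e^{-nt/2}.\label{eq:w2}
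\end{gather}
Since $\sum_{j\ge1}\e^{-jt}\le1/t$, we can fix $M$ and $n_0$ so that
\[
\delta:=\sum_{j\ge1}|a_{N+j}|\le\frac1{2s(n-C)}+\frac C{nd}\le\frac13 .
\]

\emph{Step 1: an exact equation.} Let $z=\e^{\ii\theta}$. The Fourier coefficients of $b\Phi_N^*$ with indices $1,\dots,N$ vanish, and the one with index $0$ is positive. Dividing by $\overline D$, we find that a positive multiple $X$ of $\Phi_N^*$ satisfies
\[
DX=\overline U+z^N\phi V,\qquad U=1+\sum_{j\ge1}U_jz^j,\quad V=\sum_{j\ge1}V_jz^j,
\]
with real, absolutely summable coefficients. It follows that $Dz^N\overline X=z^N\phi U+\overline V$. Neither $DX$ nor $Dz^N\overline X$ has Fourier coefficients of negative index. Therefore, for $j\ge1$,
\begin{equation}\label{eq:UV}
U_j=\sum_{l\ge1}a_{N+j+l}V_l,\qquad V_j=a_{N+j}+\sum_{l\ge1}a_{N+j+l}U_l .
\end{equation}
Hence $\sum_{j\ge1}(|U_j|+|V_j|)\le\delta/(1-\delta)\le1/2$, and $|\arg(DX)|\le\pi/6$ on the circle. From
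\begin{equation}\label{eq:Bl}
\e^{\ii\beta}=z^N\phi\,\frac{\overline{DX}}{DX}=\frac{z^N\phi U+\overline V}{\overline U+z^N\phi V}
\end{equation}
we get $\beta=N\theta+\eta-2\arg(DX)$, because both sides are continuous and vanish at $\theta=0$. Thus
\begin{equation}\label{eq:rough}
|\beta(s)-Ls-\gamma(s)|\le\pi/3,
\end{equation}
and Lemma~\ref{lm:count} gives the first assertion.

Now let $s=s_k$, $\eps=(-1)^k$ and $Y=U-\eps V$. Then $|Y-1|\le1/2$ on the closed disk. Since $\beta(s)=k\pi$, equation \eqref{eq:Bl} says that $z^N\phi Y=\eps\overline Y$ at $z=\e^{\ii s}$. So the two sides of
\begin{equation}\label{eq:exact}
Ls+\gamma(s)+2\arg Y(\e^{\ii s})=k\pi
\end{equation}
agree modulo $2\pi$. By \eqref{eq:rough} they differ by at most $2\pi/3$, hence they are equal.

\emph{Step 2: comparison with the line.} By \eqref{eq:UV}, the Taylor coefficients of $Y$ satisfy $Y_0=1$ and $Y_j=-\eps\sum_{l\ge0}a_{N+j+l}Y_l$ for $j\ge1$. Insert \eqref{eq:am} and use
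\[
\sum_{j\ge1}\e^{-jx}=\tfrac12\coth\tfrac x2-\tfrac12,\qquad\sum_{j\ge1}(-1)^j\e^{-jx}=\tfrac12\tanh\tfrac x2-\tfrac12 .
\]
Everything converges absolutely by \eqref{eq:w1}. For $\zeta\in(0,\infty)\cup\{-\ii s\}$ we obtain
\begin{multline*}
Y(\e^{-\zeta})=c-\frac\eps2\int_0^\infty\e^{-Nt}\Big\{w_0(t)Y(\e^{-t})\coth\frac{t+\zeta}2\\
+(-1)^Nw_\pi(t)Y(-\e^{-t})\tanh\frac{t+\zeta}2\Big\}\dif t .
\end{multline*}
Here the real constant $c$ collects $Y_0$ and the contributions of the terms $-\frac12$. By \eqref{eq:w1}, $c=1+O(1/n)$. The function $\tilde y(\zeta)=Y(\e^{-\zeta})/c$ is thus bounded by an absolute constant, and it has the same argument as $Y(\e^{-\zeta})$.

Write $\tilde y=1-\eps K\tilde y+r$ and $\Delta=(nd)^{-2}$. The remainder $r(\zeta)$ consists of three parts.
\begin{itemize}
\item We replace $\frac12\coth\frac{t+\zeta}2$ by $\frac1{t+\zeta}$. The difference is $O(t+|\zeta|)$, so by \eqref{eq:w1} the error is at most $C(1+n|\zeta|)/(sn^3)$.
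\item We replace $w_0(t)\e^{-Nt}$ by $w(t)\e^{-Lt}$. By \eqref{eq:w2} and $|t+\zeta|\ge t$, the error is at most $C(sn^{-2}+s^{-1}n^{-4})$.
\item We drop the term with $w_\pi$. Since $|\tanh\frac{t+\zeta}2|\le1/\cos\frac s2\le\pi/d$, the error is at most $C\Delta$.
\end{itemize}
As $ns\ge2$, it follows that $|r(t)|\le C\Delta(1+nt)$ for $t>0$, and $|r(-\ii s)|\le C\Delta$.

The difference $v=\tilde y-y$ satisfies $v=r-\eps Kv$. By \eqref{eq:K} we have $\|Kr\|\le C\Delta$, and so $\|Kv\|\le\frac43\|Kr\|\le C\Delta$. Thus $|v(t)|\le C\Delta(1+nt)$ for $t>0$. A second use of \eqref{eq:K} gives $|v(-\ii s)|\le C\Delta$. Both $\tilde y(-\ii s)$ and $y(-\ii s)$ have real part at least $1/4$, so their arguments differ by $O(\Delta)$. Together with \eqref{eq:exact}, this completes the proof.
\end{proof}

\subsection{The corrected length}\label{sc:length}

Because Proposition~\ref{pr:phase} is uniform in $f$, it also describes the continuous problem.

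\begin{lemma}\label{lm:cont}
Let $f\in\cF$, $L>0$, and $\Lambda_k(f,L)=f(\sigma)$ with $\sigma>0$. Then $L\sigma\ge2.2$ and $\Theta_{(-1)^k}(\sigma,L)=k\pi$. In particular,
\begin{equation}\label{eq:loc}
k\pi-\tfrac{\pi+1}2\le L\sigma\le k\pi+\tfrac12,
\end{equation}
and all the eigenvalues $\Lambda_k(f,L)$ are simple.
\end{lemma}

\begin{proof}
Write the $k$th eigenvalue of $T_m(f(m\,\cdot/L))$ as $f(\sigma_m)$, so that $s_k=L\sigma_m/m$ for this matrix. By Lemma~\ref{lm:conv}, $\sigma_m\to\sigma$ and $L\sigma_m\ge2.2$ for large $m$. Proposition~\ref{pr:phase} and the scaling rule of Lemma~\ref{lm:Theta} give
\[
\Theta_{(-1)^k}\big(\sigma_m,L(1+O(1/m))\big)=k\pi+O(m^{-2}).
\]
Let $m\to\infty$ and use continuity. Then \eqref{eq:loc} follows from Lemma~\ref{lm:Theta} and $0\le\gamma\le\pi/2$. The intervals in \eqref{eq:loc} are pairwise disjoint, which gives simplicity.
\end{proof}

Simplicity was proved earlier, by bracketing, in \cite{KW}.

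\begin{theorem}\label{th:length}
There are absolute constants $C$ and $n_0$ such that, for all $f\in\cF$, $n\ge n_0$ and $1\le k\le n$, we have $|ns_k-k\pi|\le C$ and
\[
\Big|\frac{\lambda_k(T_n(f))}{\Lambda_k(f,n+\ell(s_k))}-1\Big|\le\frac C{k\,(n+1-k)^2}.
\]
Here $s_k\in(0,\pi)$ is defined by $f(s_k)=\lambda_k(T_n(f))$, and $\ell$ is given by \eqref{eq:ell}.
\end{theorem}

\begin{proof}
Put $s=s_k$, $d=\pi-s$ and $L=n+\ell(s)$. By Lemma~\ref{lm:conv}, $ns\ge2.2$.

Suppose first that $nd\ge M$. Choose $L^*$ with $\Lambda_k(f,L^*)=f(s)$. By Lemma~\ref{lm:cont}, $\Theta_{(-1)^k}(s,L^*)=k\pi$. Proposition~\ref{pr:phase} and the derivative bound in Lemma~\ref{lm:Theta} then give
\[
|Ls-L^*s|\le C(nd)^{-2}.
\]
By \eqref{eq:loc}, the numbers $L^*s$, $Ls$ and $ns$ are all $k\pi+O(1)$. They are at least $2$, and hence at least $k/C$. Moreover, $\pi(n+1-k)\le nd+C\le C'nd$. So both $L/L^*$ and $L^*/L$ are at most $1+Ck^{-1}(n+1-k)^{-2}$, and \eqref{eq:Lscal} gives the claim.

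Suppose now that $nd<M$. The counting statement of Proposition~\ref{pr:phase}, at the point $\pi-M/n$, shows that $k\ge n-C$. Write $\Lambda_k(f,L)=f(\sigma)$. By \eqref{eq:loc}, both $\sigma$ and $s$ equal $\pi+O(1/n)$. Hence $f(s)/f(\sigma)=1+O(1/n)$ by \eqref{eq:scal}, which is the claim in this range.
\end{proof}

\subsection{Asymptotic expansion of $\lambda_k(A_n)$}

We return to $A_n$. Summing the geometric series gives $nf_n(\theta)=g_n(n\theta)$, where
\begin{equation}\label{eq:gn}
g_n(\xi)=h\sum_{j=0}^{n-1}|\xi|^{2-jh}=g(\xi)\,\chi(h\log|\xi|),
\end{equation}
with
\[
g(\xi)=\int_1^2|\xi|^\alpha\dif\alpha=\frac{\xi^2-|\xi|}{\log|\xi|},\qquad\chi(x)=\frac x{1-\e^{-x}}=\frac x2+\frac x2\coth\frac x2 .
\]
The function $g$ already appears in \cite{BGST}. Note that $f_n,g_n,g\in\cF$ and that, for real $x$,
\begin{equation}\label{eq:chi}
0\le\chi(x)-1-\frac x2\le\min\Big\{\frac{x^2}{12},\frac{|x|}2\Big\},\qquad0<(\log\chi)'(x)<1 .
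\end{equation}
Let $\mu_k=\Lambda_k(g,1)$, and let $u_k$ be a corresponding real eigenfunction of norm $1$. Define
\begin{align*}
p_k&=\frac1{4\pi}\int_\bR(\xi^2-|\xi|)|\hat u_k(\xi)|^2\dif\xi,&
q_k&=\frac1{2\pi}\int_\bR\xi g'(\xi)|\hat u_k(\xi)|^2\dif\xi,\\
\ell_n&=\frac2\pi\int_\pi^\infty\log\frac{g(n\xi)}{g(n\xi^\circ)}\,\frac{\dif\xi}{\xi^2},&
\kappa_m&=\frac2\pi\int_\pi^\infty\big(\log^m\xi-\log^m\xi^\circ\big)\frac{\dif\xi}{\xi^2}.
\end{align*}
Clearly $\mu_k\le q_k\le2\mu_k$ and $\kappa_1>0$; numerically, $\kappa_1\approx0.380$.

\begin{theorem}\label{th:main}
For each fixed $k\ge1$ the number $p_k$ is finite, and
\[
n\lambda_k(A_n)=\mu_k+\frac{p_k-q_k\ell_n}n+O\Big(\frac1{n^2}\Big)\quad\text{as}\quad n\to\infty .
\]
For each fixed $J\ge1$,
\[
\ell_n=2\kappa_1+\sum_{m=1}^J\frac{(-1)^m\kappa_m}{m\log^mn}+O\Big(\frac1{\log^{J+1}n}\Big).
\]
\end{theorem}

\begin{proof}
In this proof the constants may depend on $k$, and in Step~4 on $J$.

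\emph{Step 1: regularity.} We show that $u=u_k$ satisfies
\begin{equation}\label{eq:reg}
\int_\bR g(\xi)(1+\log^2|\xi|)|\hat u(\xi)|^2\dif\xi<\infty,
\end{equation}
which implies that $p_k$ is finite. We use a variational difference quotient argument in the spirit of \cite{Sa}. Since $g(\xi)\ge|\xi|^{3/2}$, we have $u\in H^{3/4}(\bR)\subset C^{1/4}(\bR)$. For $0<\delta<1/2$ let
\[
v_0(x)=(1-\delta)^{-1/2}u\big(x/(1-\delta)\big),\qquad v_1(x)=v_0(x-\delta).
\]
Both functions have norm $1$ and are supported in $[0,1]$. They satisfy $\|v_j-u\|_2^2\le C\delta^{1/2}$ and, by \eqref{eq:scal}, $Q_g(v_j)\le(1-\delta)^{-2}\mu_k$. The eigenvalue equation gives
\[
Q_g(v_j-u)=Q_g(v_j)-\mu_k+\mu_k\|v_j-u\|_2^2\le C\delta^{1/2}.
\]
Since $u(\cdot-\delta)-u=(u-v_0)(\cdot-\delta)+(v_1-u)$, we get $\int g\,|\e^{\ii\delta\xi}-1|^2|\hat u|^2\le C\delta^{1/2}$. So the integral of $g|\hat u|^2$ over $1/\delta\le|\xi|\le2/\delta$ is at most $C\delta^{1/2}$. Dyadic summation proves \eqref{eq:reg}.

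\emph{Step 2: perturbation.} Apply Theorem~\ref{th:length} to $f=f_n$. Write $s=s_k$ and $\ell=\ell(s)$, and recall that $|\ell|\le C$. By \eqref{eq:Lscal},
\begin{equation}\label{eq:red}
n\lambda_k(A_n)=\tilde\mu_k\big(1+O(h^2)\big),\qquad\tilde\mu_j=\Lambda_j(\tilde g,1),\quad\tilde g(\xi)=g_n\Big(\frac\xi{1+h\ell}\Big).
\end{equation}
From \eqref{eq:gn} and \eqref{eq:chi} we obtain, uniformly in $\xi\neq0$,
\begin{gather}
\tilde g=g+h\Big(\frac{\xi^2-|\xi|}2-\ell\,\xi g'\Big)+O\big(h^2(1+\log^2|\xi|)\,g\big),\label{eq:p1}\\
|\tilde g-g|\le Ch\big(1+\big|\log|\xi|\big|\big)g,\qquad\tilde g\ge(1-Ch)g-h/8 .\label{eq:p2}
\end{gather}
For each fixed $j$, the last inequality gives $\liminf\tilde\mu_j\ge\mu_j$. Testing on the span of $u_1,\dots,u_j$ and using \eqref{eq:reg} gives $\limsup\tilde\mu_j\le\mu_j$. As $\mu_k$ is simple, for large $n$ we have
\[
\operatorname{sgn}(j-k)(\tilde\mu_j-\mu_k)\ge\tilde\mu_j/C\quad\text{for all }j\ne k .
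\]
Also $Q_g\le CQ_{\tilde g}$ on the domain of $Q_{\tilde g}$, and this domain contains $u_k$ by \eqref{eq:reg}.

Expand $u_k=\sum_jc_j\tilde u_j$ in real orthonormal eigenfunctions of $Q_{\tilde g}$, and let $v=\sum_{j\ne k}\operatorname{sgn}(j-k)c_j\tilde u_j$. The eigenvalue equation for $u_k$, the Cauchy--Schwarz inequality, \eqref{eq:reg} and \eqref{eq:p2} give
\[
\frac1CQ_{\tilde g}(v)\le Q_{\tilde g}(u_k,v)-\mu_k\langle u_k,v\rangle=\frac1{2\pi}\int(\tilde g-g)\hat u_k\overline{\hat v}\le Ch\,Q_{\tilde g}(v)^{1/2}.
\]
Hence $\sum_{j\ne k}\tilde\mu_jc_j^2=O(h^2)$, and so $Q_{\tilde g}(u_k)-\tilde\mu_k=\sum_{j\ne k}(\tilde\mu_j-\tilde\mu_k)c_j^2=O(h^2)$. Computing $Q_{\tilde g}(u_k)$ from \eqref{eq:p1} and using \eqref{eq:red}, we find
\[
n\lambda_k(A_n)=\mu_k+h(p_k-q_k\ell)+O(h^2).
\]

\emph{Step 3: $\ell=\ell_n+O(h)$.} We know that $\sigma=ns$ lies in $[2,C]$. By Lemma~\ref{lm:ell}, $\ell=\ell(s,0)+O(h^2)$. For $\xi\ge\pi$,
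\[
E_s(\xi)=\log\frac{g_n(n\xi)}{g_n(n\xi^\circ)}+\log\Big(1-\frac{f_n(s)}{f_n(\xi)}\Big)-\log\Big|1-\frac{f_n(s)}{f_n(\xi^\circ)}\Big| .
\]
We integrate the three terms against $\frac2\pi\xi^{-2}$. By \eqref{eq:gn} and \eqref{eq:chi}, the first gives $\ell_n$ with an error at most $\kappa_1h$. The second is $O(s)$ by \eqref{eq:scal}. By periodicity, the third contributes at most
\[
Cs\int_0^\infty\Big|\log\big|1-1/R(r)\big|\Big|\dif r,\qquad R(r)=\frac{g_n(\sigma r)}{g_n(\sigma)} .
\]
The value $R(r)$ lies between $r$ and $r^2$. Since $\sigma\ge1$, the terms with exponent at least $3/2$ make up at least half of $g_n(\sigma)$, so $R(r)\ge r^{3/2}/2$ for $r\ge1$. The last integral is therefore bounded uniformly in $n$. This proves the first formula of the theorem.

\emph{Step 4: expansion of $\ell_n$.} By \eqref{eq:scal}, the logarithm in the definition of $\ell_n$ lies between $0$ and $2\log(\xi/\xi^\circ)$. Hence the set where $\xi>n^{1/2}$ or $\xi^\circ<n^{-1/2}$ contributes $O(n^{-1/3})$ to $\ell_n$, and likewise to each of $\kappa_1,\dots,\kappa_J$. For $n^{-1/2}\le x\le n^{1/2}$,
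\[
\log g(nx)=\log\frac{n^2}{\log n}+2\log x-\log\Big(1+\frac{\log x}{\log n}\Big)+O(n^{-1/2}),
\]
and $|\log x/\log n|\le1/2$. Apply Taylor's formula to the last logarithm at $x=\xi$ and at $x=\xi^\circ$, subtract, and integrate.
\end{proof}

\subsection{Upper and lower bounds for $\mu_1$}

By Lemma~\ref{lm:cont}, $\mu_1=g(\sigma)$, where $\sigma$ solves $\Theta_{-1}(\sigma,1)=\pi$ for the symbol $g$. The following enclosure needs only a few values of the Gamma function. The lower bound is a low-order variant of the method of \cite{DKK2}.

\begin{theorem}\label{th:bounds}
We have
\[
5<\mu_1\le\frac16\Big(\frac{15}{2\pi}+\frac{160\sqrt2}{7\sqrt\pi}+10\Big)<5.105 .
\]
\end{theorem}

\begin{proof}
Let $Q^\alpha$ be the form of $|\xi|^\alpha$. By scaling, $\mu_1$ is the infimum of $\int_1^22^\alpha Q^\alpha(u)\dif\alpha$ over real $u$ of norm $1$ supported in $[-1,1]$. The function $\alpha\mapsto|2\xi|^\alpha$ has a nonnegative fourth derivative. So Simpson's rule bounds this integral from above, and the two-point Gauss rule bounds it from below.

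For the upper bound, let $u$ be the normalized multiple of $(1-x^2)_+$. Its Fourier transform is a multiple of $|\xi|^{-3/2}J_{3/2}(|\xi|)$, and the Weber--Schafheitlin integral \cite[\S13.41]{Wa} gives
\[
Q^\alpha(u)=\frac{15\,\Gamma(\frac{1+\alpha}2)}{\sqrt\pi\,(3-\alpha)(5-\alpha)\,\Gamma(2-\frac\alpha2)}.
\]
At $\alpha=1,\frac32,2$ the values are $\frac{15}{4\pi}$, $\frac{20}{7\sqrt\pi}$, $\frac52$. Simpson's rule yields the stated bound.

For the lower bound, fix $1<\alpha<2$. Let $\omega=(1-x^2)_+^{\alpha/2}$, and let $P_j$ be the orthonormal polynomials for the weight $\omega$. By \cite{DKK1},
\[
(-\Delta)^{\alpha/2}(\omega P_j)=d_jP_j\quad\text{on }(-1,1),\qquad d_j=\Gamma(\alpha+j+1)/j! .
\]
The functions $\omega P_j$ are thus orthogonal for $Q^\alpha$, and Bessel's inequality gives $Q^\alpha(u)\ge\sum_jd_j(\int uP_j)^2$. In particular, every $u$ in the form domain equals $\omega p$ for some $p\in L^2(\omega)$. Put
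\begin{gather*}
I(t)=\int_{-1}^1(1-x^2)^t\dif x=\frac{\sqrt\pi\,\Gamma(t+1)}{\Gamma(t+\frac32)},\\
m_\alpha=\frac{I(\alpha)}{I(\alpha/2)},\qquad v_\alpha=\frac{I(3\alpha/2)}{I(\alpha/2)}-m_\alpha^2,\qquad R_\alpha=\frac{d_2}{d_0}=\frac{(\alpha+1)(\alpha+2)}2 .
\end{gather*}
Thus $m_\alpha$ and $v_\alpha$ are the mean and the variance of $\omega$ under the probability measure $\omega\dif x/I(\alpha/2)$. Let $\|\cdot\|_*$ be the $L^2$ norm for this measure.

If $u$ is odd, then $\omega\le1$ gives $Q^\alpha(u)\ge d_1\|u\|_2^2\ge2d_0\|u\|_2^2$. If $u$ is even, write $p=a+r$ with $a$ constant and $r$ of mean zero. Then
\[
\frac{Q^\alpha(u)}{I(\alpha/2)}\ge d_0\big(a^2+R_\alpha\|r\|_*^2\big),\qquad
\frac{\|u\|_2^2}{I(\alpha/2)}\le m_\alpha a^2+2\sqrt{v_\alpha}\,|a|\,\|r\|_*+\|r\|_*^2 .
\]
Even and odd functions are orthogonal for both forms. Hence $Q^\alpha(u)\ge\tau\,\Gamma(\alpha+1)\|u\|_2^2$ for all $u$, provided that $0<\tau\le2$ and
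\begin{equation}\label{eq:test}
(1-m_\alpha\tau)(R_\alpha-\tau)\ge v_\alpha\tau^2 .
\end{equation}
At the two Gauss nodes we have the following bounds, and \eqref{eq:test} holds with the listed values of $\tau$.
\[
\begin{array}{c|cccc|c}
\alpha&m_\alpha\le&v_\alpha\le&R_\alpha\ge&2^\alpha\Gamma(\alpha+1)\ge&\tau\\\hline
3/2-\sqrt3/6&0.8348&0.0342&3.55&2.567&1.174\\
3/2+\sqrt3/6&0.8074&0.0434&5.28&5.737&1.2187
\end{array}
\]
Therefore $\mu_1\ge\frac12(2.567\cdot1.174+5.737\cdot1.2187)>5.002$.
\end{proof}

Theorems~\ref{th:main} and \ref{th:bounds} together give
\begin{equation}\label{eq:final}
n\lambda_1(A_n)=\mu_1+\frac{p_1-2\kappa_1q_1}n+\frac{\kappa_1q_1}{n\log n}+O\Big(\frac1{n\log^2n}\Big),
\end{equation}
and $5<n\lambda_1(A_n)<5.105$ for all sufficiently large $n$.

\begin{remark}
Both constants in \eqref{eq:old} can be replaced by $\mu_1$, with the same error terms, and this choice is optimal. Since $\kappa_1q_k>0$, no $k$ admits an expansion $n\lambda_k(A_n)=\mu_k+c/n+O(n^{-1-\delta})$ with constants $c$ and $\delta>0$. This contrasts with the expansions in integer powers known for smooth simple-loop symbols \cite{BBGM}.
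\end{remark}

\section{Comparison with numerical data}\label{sc:num}

This section is an illustration and plays no role in the proofs. The first row of Table~\ref{tb} reproduces the values $x_n=n\lambda_1(A_n)$ from Table~1 of the preprint \cite{BGMS}. All of them lie in the interval of Theorem~\ref{th:bounds}. That preprint also gives a heuristic argument for the limit $\pi(\pi-1)/\log\pi\approx5.8774$, which our results exclude.

By \eqref{eq:final}, the extrapolated values satisfy $2x_{2n}-x_n=\mu_1+O(n^{-1}\log^{-2}n)$. They are listed in the second row and suggest $\mu_1\approx5.068$. We do not claim these digits as proved.

\begin{table}[ht]
\centering
\begin{tabular}{|l|cccccc|}
\hline
$n$&64&128&256&512&1024&2048\\\hline
$x_n$&5.0392&5.0534&5.0607&5.0644&5.0663&5.0673\\
$2x_{2n}-x_n$&5.0676&5.0680&5.0681&5.0682&5.0683&\\\hline
\end{tabular}
\caption{The normalized smallest eigenvalue of $A_n$, taken from \cite{BGMS}, and its extrapolation.}\label{tb}
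\end{table}

\section{Conclusions}\label{sc:end}

For each fixed $k$ we have determined $n\lambda_k(A_n)$ up to $O(n^{-2})$. The two parts of the correction in \eqref{eq:new} correspond to the two steps of the discretization: $p_k/n$ comes from the quadrature over the orders, and $-q_k\ell_n/n$ from the spatial grid. Theorem~\ref{th:length} applies without change to arbitrary positive quadrature weights and arbitrary nodes in $[1,2]$.

Our estimates use $\alpha\ge1$, notably in \eqref{eq:w}, and we leave the case of smaller orders open. It would also be of interest to find the term of order $n^{-2}$ in \eqref{eq:new}, and an analogue of the corrected length for non-separable multilevel symbols.

\end{document}
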